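# Minimax Risk of Multinomial Mixture Fitting on Simplices and Their Skeletons

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multinomial mixture, each of $N$ individuals has its own distribution on an alphabet and is observed through $t$ draws. The task is to recover the population of these distributions in transportation distance. Matching bounds have been published only for two letters. In this paper, we determine the minimax risk on the $d$-dimensional simplex for all $N$, $t$ and $d$, up to absolute constants, and show that the nonparametric maximum likelihood estimator attains it. For $d\ge3$, accuracy $\varepsilon$ requires $t\gtrsim d/\varepsilon$, and above this threshold it takes $\Theta(1/\varepsilon)^d\exp(\Theta(d^2/(t\varepsilon^2)))$ individuals. The result extends to sparse populations over large alphabets. If the population lies on $F$ unknown, possibly overlapping $d$-dimensional faces, the same estimator achieves the same rate with $N/F$ in place of $N$. It uses neither $d$ nor $F$, and its risk bound is independent of the alphabet size. This bound is sharp on every such union of faces once it falls below $1/(d+1)$.

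## 1 Introduction

Let $G$ be an unknown probability measure on the simplex $\Delta^{M-1}$ of distributions on $M$ letters. We observe count vectors $X_1,\dots,X_N$, generated independently by
$$
\theta^{(j)}\sim G,\qquad X_j\mid\theta^{(j)}\sim\mathrm{Multinomial}(t,\theta^{(j)}),
$$
and wish to estimate $G$ in transportation distance. The model describes examinees answering $t$ questions [13], documents of $t$ words, and users choosing $t$ items [11]. Even when $t$ is too small to estimate any one $\theta^{(j)}$ accurately, the population may still be learnable.

Most existing results concern $M=2$. Tian, Kong and Valiant [15] obtained the optimal error $1/t$ for $t=O(\log N)$. Vinayak, Kong, Valiant and Kakade [18] showed that the nonparametric maximum likelihood estimator (NPMLE) attains this error, and also the optimal error $1/\sqrt{t\log N}$ for $\log N\lesssim t\lesssim N^{2/9-\epsilon}$. They conjectured that its optimality extends to larger $t$. Later work treats testing [8] and smooth mixing densities [10] in the binomial model. A related transition between deconvolution and empirical rates occurs for one-dimensional additive noise that vanishes with the sample size [6].

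For larger alphabets, the problem was posed by Li, Rabani, Schulman and Swamy [11]. For a population in an unknown $d$-dimensional subspace, their method reaches accuracy $\varepsilon$ using $(d/\varepsilon)^{O(d)}$ individuals with about $d^{11}/\varepsilon^{10}$ draws each, together with short samples that locate the subspace. Even for the full simplex, this leaves open the optimal trade-off between $N$, $t$ and $d$, and whether maximum likelihood achieves it.

A further difficulty is that the alphabet is often large while each individual uses only a few letters. The population then lies on a low-dimensional skeleton of the simplex. The NPMLE searches the whole simplex, so it is not evident that it benefits from this structure.

This paper makes the following contributions.

- We determine the minimax risk on the full simplex for all $(N,t,d)$, with constants independent of all three.
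- We prove that the NPMLE attains this risk in every regime.
- We prove that the NPMLE adapts to any unknown union of faces, with no dependence on the alphabet size.
- We derive the optimal trade-off between the number of individuals and the number of draws.

Section 2 defines the problem. Section 3 states the main theorem and derives it from several lemmas and propositions, which are proved in the appendices. Section 4 gives examples, and Section 5 concludes.

## 2 Problem definition

For $I\subseteq\{1,\dots,M\}$, the face $\Delta^I$ consists of the points of $\Delta^{M-1}$ supported in $I$. Fix $d\ge1$ and distinct sets $I_1,\dots,I_F$ of size $d+1$. Put
$$
\mathcal K=\bigcup_{j=1}^F\Delta^{I_j},\qquad \kappa=\min_{j\ne j'}\frac{|I_j\setminus I_{j'}|}{d+1},
$$
with $\kappa=1$ if $F=1$. Thus $\kappa\ge1/(d+1)$ always, and $\kappa=1$ for disjoint faces. The full simplex is the case $F=1$, $M=d+1$. The $d$-skeleton is the case $F=\binom M{d+1}$.

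Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences. Square roots of vectors are taken coordinatewise.

### 2.1 Multinomial mixtures and maximum likelihood fitting

For a count vector $x$ with total $|x|$, define the Bernstein polynomial
$$
B_x(\theta)=|x|!\prod_i\frac{\theta_i^{x_i}}{x_i!}.
$$
Each observation has law $p_G(x)=\int B_x\,dG$ on $\{|x|=t\}$. Let $h$ be the empirical law of $X_1,\dots,X_N$. An NPMLE is any maximizer
$$
\hat G\in\arg\max_{G'}\sum_xh(x)\log p_{G'}(x)
$$
over **all** probability measures $G'$ on $\Delta^{M-1}$. A maximizer exists by compactness, and our bounds hold for every choice of it. We write $p=p_G$ and $q=p_{\hat G}$.

### 2.2 The transportation risk

The transportation distance is $W(G,G')=\sup_f\int f\,d(G-G')$, where $f$ ranges over functions that are 1-Lipschitz for the $\ell_1$ norm. The minimax risk is
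$$
R^*(\mathcal K)=\inf_{\tilde G}\ \sup_{G(\mathcal K)=1}\mathbb E\,W(\tilde G,G),
$$
where the estimator $\tilde G$ may use knowledge of $\mathcal K$.

## 3 Minimax risk of multinomial mixture fitting

Assume $N\ge F$, and set
$$
n=\frac NF,\qquad s=\frac td,\qquad \Lambda=\max\Big\{1,\ \log\frac{n^{1/d}}{\sqrt s}\Big\}.
$$
Let $e_1(n)=n^{-1/2}$, $e_2(n)=\sqrt{\log(1+n)/n}$, and $e_d(n)=n^{-1/d}$ for $d\ge3$. Define
$$
\rho=\min\Big\{1,\ \frac1s+\frac1{\sqrt{s\Lambda}}+e_d(n)\Big\}.
$$

**Theorem 1.** *For all $M$, $t\ge1$, $d\ge1$ and $N\ge F$, and every $\mathcal K$ as above,*
$$
c\min\{\rho,\kappa\}\ \le\ R^*(\mathcal K)\ \le\ \sup_{G(\mathcal K)=1}\mathbb E\,W(\hat G,G)\ \le\ C\rho .
$$
*In particular, both risks are of order $\rho$ on the full simplex, on any union of disjoint faces, and on every $\mathcal K$ whenever $\rho\le1/(d+1)$.*

### 3.1 Maximum likelihood fitting

We first prove the upper bound. Since $W\le2$, we may assume $s\ge1$.

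**Consequences of optimality.** Call $\theta\in\Delta^{M-1}$ *nearly sparse* if
$$
\sum_i\min\{1,t\theta_i\}\le4d. \tag{1}
$$
Every point of $\mathcal K$ is nearly sparse. The NPMLE inherits this property from the data.

**Lemma 1.** *Almost surely, $\hat G$ is concentrated on nearly sparse points, $\sum_xh(x)p(x)/q(x)\le1$, and there is a coupling $(\theta,x)$ of $\hat G$ and $h$ with*
$$
\mathbb E[x_i\mid\theta]=t\theta_i,\qquad \operatorname{Var}(x_i\mid\theta)\le t\theta_i\quad\text{for all }i.
$$

The model itself provides such a coupling of $G$ and $p$.

**Accuracy of the fitted and empirical counts.** Let $W_H$ be the transportation distance between laws of count vectors for the ground metric $\|\sqrt{x/t}-\sqrt{x'/t}\|_2$.

**Lemma 2.** *If $u=s^{d/2}/n\le1$, then $\mathbb E\|q-p\|_1^2\le C^du^{1/5}$.*

**Lemma 3.** *$\mathbb E\,W_H(h,p)\le Ce_d(n)$.*

Any absolute positive exponent would serve in Lemma 2. What matters is the absence of factors $\log t$ and $\log M$.

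**Two ways of smoothing a test function.** The first smoothing has about $\ell$ times less variance than the sampling noise, yet it can be read off from the counts.

**Lemma 4.** *There is an absolute constant $C_1$ such that, for each $\ell\ge1$, there is a Markov kernel $\theta\mapsto\theta'$ from $\Delta^{M-1}$ to $\mathbb R_+^M$ with the following properties. First, $\mathbb E\theta'=\theta$ and $\operatorname{Var}\theta_i'=4\theta_i/(t\ell)$. Second, the operator $\bar Kg(\theta)=\mathbb Eg(\theta')$ satisfies*
$$
\Big|\int\bar Kg\,d(\hat G-G)\Big|\le\|g\|_\infty\min\{2,\ e^{C_1d\ell}\delta^{1/4}\},\qquad \delta=\|q-p\|_1+2e^{-t/2}.
$$

The second smoothing exploits the mean-preserving couplings.

**Lemma 5.** *After addition of a constant, every 1-Lipschitz $f$ on $\Delta^{M-1}$ extends to a bounded 1-Lipschitz function on $\mathbb R_+^M$ with the following property. For each $L>0$ there is a function $f_L$ such that*

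1. *$\|f-f_L\|_\infty\le9L$;*
2. *$|f_L(\theta)-f_L(\theta')|\le3\|\sqrt\theta-\sqrt{\theta'}\|_2$;*
3. *$|\mathbb Ef_L(\theta')-f_L(\theta)|\le L^{-1}\mathbb E\|\sqrt{\theta'}-\sqrt\theta\|_2^2$ for every random $\theta'\in\mathbb R_+^M$ with mean $\theta$.*

Lemmas 1–5 are proved in Appendices A–E.

**Calculation of the risk.** Suppose that $\theta$ is nearly sparse, and that $\theta'\ge0$ has mean $\theta$ and $\operatorname{Var}\theta_i'\le v\theta_i$ with $v\le4/t$. Then
$$
\mathbb E(\sqrt{\theta_i'}-\sqrt{\theta_i})^2\le\min\{2\theta_i,v\},\qquad \mathbb E|\theta_i'-\theta_i|\le\min\{2\theta_i,\sqrt{v\theta_i}\}.
$$
By (1), the coordinates below $1/t$ have total mass at most $4/s$, and there are at most $4d$ other coordinates. Hence
$$
\mathbb E\|\sqrt{\theta'}-\sqrt\theta\|_2^2\le\frac{16}s,\qquad \mathbb E\|\theta'-\theta\|_1\le\frac8s+2\sqrt{dv}. \tag{2}
$$

Decompose a 1-Lipschitz function as
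$$
f=(f-\bar Kf)+\bar K(f-f_L)+(\bar Kf_L-f_L)+f_L,
$$
and integrate against $\hat G-G$.

- The first term is bounded by the second inequality in (2).
- The second term is bounded by Lemma 4 and Lemma 5(1).
- The third term is bounded by Lemma 5(3) and the first inequality in (2).
- For the fourth term, apply Lemma 5(3) with $\theta'=x/t$ to the couplings of $(\hat G,h)$ and $(G,p)$. Then compare $h$ with $p$ by Lemma 5(2).

Taking the supremum over $f$ gives
$$
W(\hat G,G)\le\frac{16}s+\frac8{\sqrt{s\ell}}+9L\min\{2,e^{C_1d\ell}\delta^{1/4}\}+\frac{64}{sL}+3W_H(h,p). \tag{3}
$$

Put $a=\min\{\Lambda,s\}$. If $\Lambda>1$, then $u=e^{-d\Lambda}$, so Lemma 2 and Jensen's inequality give $\mathbb E\delta^{1/4}\le e^{d(C_2-a/40)}$ for an absolute $C_2>0$. Choose
$$
\ell=\max\Big\{1,\ \frac a{40(C_1+C_2+1)}\Big\},\qquad L=\sqrt{\ell/s}.
$$
If $\ell>1$, the minimum in (3) has expectation at most $e^{-d\ell}\le1/\ell$. If $\ell=1$, it is at most $2$. Together with Lemma 3, this yields
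$$
\mathbb E\,W(\hat G,G)\le C\Big(\frac1s+\frac1{\sqrt{s\min\{\Lambda,s\}}}+e_d(n)\Big),
$$
which is the upper bound of Theorem 1.

### 3.2 Arbitrary fitting methods

There are two obstructions to a smaller risk. Populations that agree on low-degree polynomials are hard to distinguish, and only $N$ members of the population are sampled.

**Proposition 1.** *With $k=\min\{t,\lceil2\sqrt{dt\Lambda}\rceil\}$, we have $R^*(\mathcal K)\ge c\min\{\kappa,\ d/(k+d)\}$.*

**Proposition 2.** *$R^*(\mathcal K)\ge c\min\{\kappa,\ e_d(n)\}$.*

Both are proved in Appendix F. Since $d/(k+d)\ge c\min\{1,\ 1/s+1/\sqrt{s\Lambda}\}$, they complete the proof of Theorem 1.

### 3.3 More individuals vs more draws

**Corollary 1.** *Consider the full simplex of dimension $d\ge3$, and let $\varepsilon\le c$. If $t<cd/\varepsilon$, no number of individuals gives risk $\varepsilon$. If $t\ge Cd/\varepsilon$, the least number $N(\varepsilon)$ that does so satisfies*
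$$
\Big(\frac c\varepsilon\Big)^d\exp\Big(\frac{cd^2}{t\varepsilon^2}\Big)\le N(\varepsilon)\le\Big(\frac C\varepsilon\Big)^d\exp\Big(\frac{Cd^2}{t\varepsilon^2}\Big),
$$
*and the NPMLE achieves the upper bound.*

*Proof.* By Theorem 1, after rescaling $\varepsilon$ it suffices to analyze $\rho$. Put $v=1/(s\varepsilon^2)$.

If $\rho\le\varepsilon<1$, then $s\ge1/\varepsilon$, $N^{1/d}\ge1/\varepsilon$ and $\Lambda\ge v$. When $v>1$, the last inequality gives $N^{1/d}\ge e^v/(\varepsilon\sqrt v)$. For every $v$, therefore, $N^{1/d}\ge e^{v/2}/(2\varepsilon)$.

Conversely, $s\ge1/\varepsilon$ and $N^{1/d}\ge e^v/\varepsilon$ imply $\Lambda\ge v$, and hence $\rho\le3\varepsilon$. ∎

## 4 Examples

### 4.1 Small alphabets

Table 1 specializes Theorem 1 to the full simplex of fixed dimension, with $N\ge2$.

**Table 1.** Order of the minimax risk and of the worst-case risk of the NPMLE.

| Dimension | Risk |
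|---|---|
| $d=1$ | $t^{-1}+(t\log N)^{-1/2}+N^{-1/2}$ |
| $d=2$ | $t^{-1}+\big(t\log(e+N/t)\big)^{-1/2}+(\log N/N)^{1/2}$ |
| fixed $d\ge3$ | $t^{-1}+\big(t\log(e+N/t^{d/2})\big)^{-1/2}+N^{-1/d}$ |

The first row includes the range of $t$ conjectured in [18, Remark 3.2]. The last row shows that replacing $N^{-1/2}$ by $N^{-1/d}$ in the binomial formula gives the wrong answer. At $t\asymp N^{2/d}/\log N$, that guess is too small by a factor of order $\sqrt{\log N/\log\log N}$.

### 4.2 Sparse populations

Suppose that each individual uses at most $d+1$ of the $M$ letters. Theorem 1 applies with $F=\binom M{d+1}$. If the supports that occur are covered by fewer sets of size $d+1$, it applies with that smaller $F$. Because the estimator is the same in all cases, it achieves the best of these bounds. For fixed $d$, knowing the faces in advance improves the worst-case risk by at most a constant factor.

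## 5 Conclusion

We have determined the minimax transportation risk for multinomial populations as a function of the number of individuals, the number of draws and the dimension. Maximum likelihood attains it without tuning and adapts to an unknown union of faces.

Two cases remain open. For heavily overlapping faces with $\rho>\kappa$, our bounds can differ by a factor of order $d$. We also do not treat populations in an unknown subspace that is not aligned with the faces, which [11] allows.

## Appendix A. Proof of Lemma 1

We start from the gradient condition of Lindsay [12]. Put $D(\theta)=\sum_xh(x)B_x(\theta)/q(x)$, where the sum runs over observed $x$. Differentiating the likelihood along $(1-\epsilon)\hat G+\epsilon\delta_\theta$ gives $D(\theta)\le1$ for every $\theta$. Integrating against $G$ gives $\sum hp/q\le1$.

Since $\int D\,d\hat G=1$, we have $D(\theta)=1$ for $\hat G$-almost every $\theta$. For such $\theta$, give $x$ the conditional law $h(x)B_x(\theta)/q(x)$. The marginal law of $x$ is then $h$.

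Multiply $\theta_i$ by $e^z$, renormalize, and apply $D\le1$ at the resulting point. This gives
$$
\mathbb E[e^{zx_i}\mid\theta]\le(1-\theta_i+\theta_ie^z)^t\qquad(z\in\mathbb R),
$$
with equality at $z=0$. Comparing the first two derivatives at zero proves the claims on the mean and variance.

By Cauchy–Schwarz,
$$
\Pr(x_i>0\mid\theta)\ge\frac{t\theta_i}{1+t\theta_i}\ge\tfrac12\min\{1,t\theta_i\}.
$$
Every observed $x$ has at most $d+1\le2d$ nonzero coordinates. Summing over $i$ gives (1). ∎

## Appendix B. Proof of Lemma 2

Let $\mathcal X$ be the set of count vectors of total $t$ supported in one of $I_1,\dots,I_F$, and put $\eta=\sqrt u$. We dominate $q$ on $\mathcal X$, face by face, using a fixed finite dictionary.

**Step 1: rounding on one face.** Let $|J|\le d+1$, $\vartheta\in\Delta^J$ and $t'\le t$. Put $\lambda=t\vartheta/\max_i\vartheta_i$. Keep one largest coordinate equal to $t$, and round the other coordinates in $J$ to the grid $\{b^2\eta/(9d):b=1,2,\dots\}$ as follows. A coordinate below the first grid point is rounded up. Any other coordinate is rounded randomly to one of its two neighbors so that $\mathbb E\log\lambda_i'=\log\lambda_i$.

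In the second case, the inequality $z-1-\log z\le(z-1)^2/z$ gives
$$
\mathbb E\lambda_i'-\lambda_i\le\mathbb E\frac{(\lambda_i'-\lambda_i)^2}{\lambda_i'}\le\max_{b\ge1}\frac{(2b+1)^2}{b^2}\cdot\frac\eta{9d}=\frac\eta d.
$$
The bound $\eta/d$ also holds in the first case.

Let $\vartheta'=\lambda'/\|\lambda'\|_1$. Since $\|\lambda\|_1\ge t$, we have $t'\,\mathbb E\log(\|\lambda'\|_1/\|\lambda\|_1)\le\eta$. Thus $\mathbb E\log B_y(\vartheta')\ge\log B_y(\vartheta)-\eta$ whenever $|y|=t'$. By Jensen's inequality,
$$
B_y(\vartheta)\le e^\eta\,\mathbb EB_y(\vartheta'). \tag{4}
$$
Here $\vartheta'$ lies in a fixed set of at most $(d+1)(4\sqrt{dt/\eta})^d$ points.

**Step 2: the dictionary.** Let $\theta$ be nearly sparse. For a nonempty subset $J$ of some $I_j$, put
$$
\omega_J=\prod_{i\in J}\min\{1,t\theta_i\},\qquad J_0=\{i\in J:t\theta_i<1\},\qquad t'=t-|J_0|.
$$
By (1), $\sum_J\omega_J\le\prod_i(1+\min\{1,t\theta_i\})\le e^{4d}$.

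Suppose that $x\in\mathcal X$ has support exactly $J$. If $\omega_J=0$, then $B_x(\theta)=0$. Otherwise, let $\theta(J)=\sum_{i\in J}\theta_i$ and let $\vartheta$ be $\theta$ conditioned on $J$. Then
$$
B_x(\theta)=\omega_J\,\theta(J)^{t'}\,\gamma(x)\,B_{x-\mathbf 1_{J_0}}(\vartheta),\qquad \gamma(x)=\frac{t!}{t'!\,t^{|J_0|}}\prod_{i\in J_0}\frac1{x_i}\le1.
$$

Let $\mathcal D$ consist of the functions
$$
\phi(x)=\mathbf 1\{\operatorname{supp}x=J\}\,\gamma(x)\,B_{x-\mathbf 1_{J_0}}(\vartheta'),
$$
over all pairs $J_0\subseteq J$ and all grid points $\vartheta'$. There are at most $3^{d+1}F$ pairs, so
$$
|\mathcal D|\le Fs^{d/2}(Cd/\eta)^d.
$$
Apply (4), whose two sides differ in total mass by $e^\eta-1$, and integrate over $\hat G$ using Lemma 1. With $A=e^{4d+1}$, we obtain a nonnegative combination $q'=\sum_{\phi\in\mathcal D}w_\phi\phi$ satisfying
$$
q'\ge q\ \text{on }\mathcal X,\qquad \sum_\phi w_\phi\le A,\qquad \sum_{x\in\mathcal X}(q'-q)(x)\le A\eta. \tag{5}
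$$

**Step 3: the envelope.** Put $\Psi=\max_{\phi\in\mathcal D}\phi$, and let $\pi_\lambda$ be the Poisson law with mean $\lambda$. Stirling's formula gives, for $|y|=t'\ge1$,
$$
B_y(\vartheta)=\frac{\prod_i\pi_{t'\vartheta_i}(y_i)}{\pi_{t'}(t')}\le e\sqrt{t'}\prod_{i\in J}(y_i+1)^{-1/2}.
$$
The largest coordinate of $y$ is at least $t'/(d+1)$. It is determined by the at most $d$ other coordinates, whose sum is at most $ds$. Hence
$$
\sum_y\max_\vartheta B_y(\vartheta)\le e(d+1)^{3/2}e^d\Big(\sum_{b\ge0}\frac{e^{-b/s}}{\sqrt{b+1}}\Big)^d\le C^ds^{d/2}.
$$
The final bound is trivial for $t'=0$. Summing over $(J,J_0)$ gives $\sum_x\Psi(x)\le C^dFs^{d/2}=C^dNu$.

**Step 4: the likelihood inequality.** Following van de Geer [17], put $\chi(z)=2z/(1+z)$. For a nonnegative function $r$, define
$$
Z(r)=\sum_{x:\,p(x)>0}(h(x)-p(x))\,\chi\big(r(x)/p(x)\big).
$$
Jensen's inequality and $\sum hp/q\le1$ give $\sum h\chi(q/p)\ge1$. Moreover,
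$$
\sum p\chi(q/p)=1-\frac12\sum\frac{(p-q)^2}{p+q}\le1-\frac14\|q-p\|_1^2.
$$
Since $\chi$ is increasing and 2-Lipschitz, (5) yields
$$
\tfrac14\|q-p\|_1^2\le Z(q)\le Z(q')+2A\eta. \tag{6}
$$

**Step 5: sparsification.** We use Maurey's sampling argument [14]. Let $m=\lceil N\sqrt u\rceil$, so that $Nu\le m\le2N\sqrt u$. Draw $\phi_1,\dots,\phi_m$ independently, choosing $\phi$ with probability $w_\phi/A$ and the zero function with the remaining probability. The function $q_m=(A/m)\sum_l\phi_l$ has mean $q'$ and pointwise variance at most $Aq'\Psi/m$. Consequently,
$$
\mathbb E|\sqrt{q_m}-\sqrt{q'}|\le\sqrt{A\Psi/m}.
$$
Since $|\chi(z)-\chi(z')|\le2|\sqrt z-\sqrt{z'}|$, it follows that
$$
Z(q')\le\max_{q_m}Z(q_m)+2\sum_{x:\,p(x)>0}(h(x)+p(x))\sqrt{\frac{A\Psi(x)}{mp(x)}}.
$$
By Cauchy–Schwarz and Step 3, the last term has expectation at most $C^du^{1/4}$.

The maximum ranges over a deterministic family of at most $\binom{|\mathcal D|+m}m$ functions, and $|\mathcal D|/m\le(Cd/\eta)^d$. Since $0\le\chi\le2$, Hoeffding's maximal inequality gives
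$$
\mathbb E\max_{q_m}Z(q_m)\le\sqrt{\frac{2m\log(e+e|\mathcal D|/m)}N}\le Cd\,u^{1/4}\sqrt{\log(e/u)}.
$$
Substituting in (6) proves the lemma. ∎

## Appendix C. Proof of Lemma 3

First consider a law $\mu$ on one face and its empirical law $\mu_m$ from $m$ samples. The square root maps the face to an orthant of the unit sphere $S^d$.

For $d\le2$, this orthant is bi-Lipschitz equivalent to a subset of $[0,1]^d$. For every law on that cube, the expected transportation distance to the empirical law is at most $Ce_d(m)$ [3].

For $d\ge3$, we use the bound of [4] in terms of covering numbers $\mathcal N$:
$$
\mathbb E\,W_H(\mu_m,\mu)\le C\Big(r+m^{-1/2}\int_r^1\sqrt{\mathcal N(z)}\,dz\Big)\qquad(0<r\le1).
$$
A volume comparison on $S^d$ gives $\mathcal N(z)\le(C_0/z)^d$ for $z\le1$, with $C_0$ absolute. Taking $r=\min\{1,C_0m^{-1/d}\}$ again gives $Ce_d(m)$.

Now partition $\mathcal X$ into $F$ parts $\mathcal X_j$, each supported in one face, and let $N_j$ count the observations in $\mathcal X_j$. Conditioning on these counts gives
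$$
\mathbb E\,W_H(h,p)\le\frac CN\,\mathbb E\sum_jN_je_d(N_j)+\mathbb E\sum_j\Big|\frac{N_j}N-p(\mathcal X_j)\Big|.
$$
The function $m\mapsto me_d(m)$, extended by zero at zero, is concave. So the first term is at most $Ce_d(n)$. The second is at most $n^{-1/2}\le2e_d(n)$. ∎

## Appendix D. Proof of Lemma 4

Expansions of Lipschitz functions with controlled coefficients were used in [11, 18] for the binomial basis and in [7] for the Poisson basis. We need an expansion that is also positive, preserves means, and leaves a zero coordinate at zero. These properties allow products over arbitrarily many letters.

**Proposition D.1.** *For each $\ell\ge1$, there are a Markov kernel $K$ on $[0,\infty)$ and signed measures $\beta_0,\beta_1,\dots$ such that $K(\lambda,\cdot)$ has mean $\lambda$ and variance $\lambda/\ell$, and*
$$
K(\lambda,\cdot)=\sum_{y\ge0}\pi_\lambda(y)\beta_y,\qquad \beta_0=\delta_0,\qquad \|\beta_y\|\le e^{C\ell}.
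$$
*Here $\|\cdot\|$ is the total variation norm.*

*Proof.* Take a nonzero real radial Schwartz function on $\mathbb R^4$ with compactly supported Fourier transform. Square, normalize and rescale it. This gives the density $\varphi$ of a random vector $V$ with $\mathbb E|V|^2=1/\ell$ and Fourier support in a ball of radius $\omega$, where $\omega^2\le C\ell$. For $z\in\mathbb R^4$ with $|z|^2=\lambda$, define
$$
Kg(\lambda)=g(0)+\lambda\,\mathbb E\,\frac{g(|z+V|^2)-g(0)}{|z+V|^2}.
$$
The function $|z|^{-2}$ is superharmonic in $\mathbb R^4$ and $V$ is radially symmetric, so $\lambda\,\mathbb E|z+V|^{-2}\le1$. Thus $K$ is a Markov kernel. Its first two moments are $\lambda$ and $\lambda\,\mathbb E|z+V|^2=\lambda^2+\lambda/\ell$.

Let $g$ be continuous and vanish at infinity, with $\|g\|_\infty\le1$. The function $(g(|z|^2)-g(0))/|z|^2$ belongs to $L^1(\mathbb R^4)+L^\infty(\mathbb R^4)$. Its convolution with $\varphi$ is therefore bounded, with spectrum in the ball of radius $\omega$. By the Paley–Wiener–Schwartz theorem, $\zeta\mapsto Kg(\zeta^2)$ extends to an even entire function of exponential type at most $\omega$. It is bounded by one on the real line, so [2, Theorem 6.2.4] gives
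$$
|Kg(\zeta^2)|\le e^{\omega|\operatorname{Im}\zeta|}.
$$

In particular, $Kg$ is entire. Define $\beta_y(g)$ by $e^\lambda Kg(\lambda)=\sum_y\beta_y(g)\lambda^y/y!$. Then $\beta_0(g)=g(0)$.

For $y\ge1$, take $\lambda=ye^{i\alpha}$ with $|\alpha|\le\pi$, and put $b=\sqrt y\,|\sin(\alpha/2)|$. We have
$$
|e^\lambda Kg(\lambda)|\le e^{y-2b^2+\omega b}\le e^{y+\omega^2/4-y\alpha^2/\pi^2}.
$$
Cauchy's formula and $y!\le e\sqrt y\,(y/e)^y$ give
$$
|\beta_y(g)|\le e\sqrt y\,e^{\omega^2/4}\cdot\frac1{2\pi}\int_{\mathbb R}e^{-y\alpha^2/\pi^2}d\alpha\le3e^{\omega^2/4}.
$$
The Riesz representation theorem now supplies the measures. ∎

*Proof of Lemma 4.* Put $\tau=t/4$. Draw $\lambda_i'\sim K(\tau\theta_i,\cdot)$ independently and set $\theta'=\lambda'/\tau$. The mean and variances are as claimed.

Let $\Pi_\theta=\bigotimes_i\pi_{\tau\theta_i}$, and let $\Pi_G$ be its mixture under $G$. Under $\Pi_\theta$, the total count is Poisson with mean $\tau$, and it exceeds $t$ with probability at most $e^{-t/2}$. Given a total of at most $t$, the counts can be simulated by subsampling $t$ draws. Hence $\|\Pi_{\hat G}-\Pi_G\|_1\le\delta$.

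Assume $\|g\|_\infty\le1$; the bound $2$ is then immediate. Let $S(y)$ be the number of nonzero coordinates of $y$. Because $\beta_0=\delta_0$, Proposition D.1 gives
$$
\bar Kg(\theta)=\sum_y\Pi_\theta(y)b(y),\qquad |b(y)|\le H^{S(y)},\qquad H=e^{C\ell}.
$$
Put $a=H^{d+2}$. It suffices to prove the bound $4a\delta^{1/4}$. We may assume $a^2\sqrt\delta\le1/2$, since otherwise this bound exceeds $2$.

Call $\theta$ *good* if $\Pi_\theta(S\ge d+2)\le\sqrt\delta$. Since $\Pi_G(S\ge d+2)=0$, Markov's inequality shows that the remaining points have $\hat G$-mass at most $\sqrt\delta$. They contribute at most $\sqrt\delta$ to the integral.

Under $\Pi_\theta$, the variable $S$ is a sum of independent indicators. Reveal them in order, and restart after every $d+2$ successes. For good $\theta$, this shows $\Pi_\theta(S\ge j(d+2))\le\delta^{j/2}$. Therefore
$$
\sum_y\Pi_\theta(y)b(y)^2\le\sum_{j\ge0}a^{2(j+1)}\delta^{j/2}\le2a^2.
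$$
For $\theta\in\mathcal K$, the left side is at most $a^2$.

Let $\hat G_0$ be the restriction of $\hat G$ to good points. Then $\|\Pi_{\hat G_0}-\Pi_G\|_1\le2\sqrt\delta$, and Cauchy–Schwarz gives
$$
\Big|\sum_yb(y)(\Pi_{\hat G_0}-\Pi_G)(y)\Big|\le(3a^2)^{1/2}(2\sqrt\delta)^{1/2}.
$$
Adding $\sqrt\delta$ gives at most $4a\delta^{1/4}$. ∎

## Appendix E. Proof of Lemma 5

Add a constant so that $|f|\le1$ on the simplex. Take any 1-Lipschitz extension and clip it so that $|f(\theta)|\le(2-\|\theta\|_1)_+$. The result is still a 1-Lipschitz extension. The function $\tilde f(y)=f(y_1^2,\dots,y_M^2)$ vanishes outside the Euclidean ball of radius $\sqrt2$ and is 3-Lipschitz on $\mathbb R^M$.

Apply the Lasry–Lions regularization [9]:
$$
\tilde f_L(y)=\sup_z\inf_w\Big\{\tilde f(w)+\frac{\|w-z\|_2^2}{4L}-\frac{\|z-y\|_2^2}{2L}\Big\}.
$$
This function is 3-Lipschitz, has a $(1/L)$-Lipschitz gradient, and lies within $9L$ of $\tilde f$. It is also even in every coordinate. Setting $f_L(\theta)=\tilde f_L(\sqrt\theta)$ proves the first two claims.

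For the third, put $a=\sqrt{\theta'}$ and $b=\sqrt\theta$. If $b_i=0$, then $a_i=0$ almost surely. Otherwise, $\mathbb Ea_i^2=b_i^2$ implies
$$
\mathbb E(a_i-b_i)=-\frac{\mathbb E(a_i-b_i)^2}{2b_i}.
$$
Evenness gives $|\partial_i\tilde f_L(b)|\le b_i/L$. Thus the expected linear term in the Taylor expansion at $b$ has absolute value at most $\mathbb E\|a-b\|_2^2/(2L)$. The remainder obeys the same bound. ∎

## Appendix F. Derivation of the lower bounds

**A labeled experiment.** For $z=(j,\vartheta)\in\{1,\dots,F\}\times\Delta^d$, place $\vartheta$ on the face $\Delta^{I_j}$, and let $\Phi(z)$ be its midpoint with the center of that face. Points with different labels have images at distance at least $\kappa$. Within one label, $\Phi$ halves distances.

Let $\nu$ be the uniform law of $z$. An $\ell_1$ ball of radius $2r$ in $\mathbb R^d$ has volume $(4r)^d/d!$, while the projection of $\Delta^d$ onto its first $d$ coordinates has volume $1/d!$. Hence
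$$
\nu\{z':\|\Phi(z')-\Phi(z)\|_1<r\}\le(4r)^d/F\qquad(r\le\kappa). \tag{7}
$$

Let $P_z$ be the law of $(j,x)$, where $x\sim\mathrm{Multinomial}(t,\vartheta)$. An observation with parameter $\Phi(z)$ can be simulated from $P_z$: replace each draw, with probability $1/2$, by a uniform letter of $I_j$. It therefore suffices to bound divergences in this labeled experiment.

### F.1 Proof of Proposition 1

**The Gram matrix.** By the Dirichlet integral, $P_\nu=\int P_z\,d\nu$ is uniform. Put $v_z=P_z/\sqrt{P_\nu}$ and $\Sigma=\int v_zv_z^\top d\nu$. This matrix has $F$ equal diagonal blocks, each a rescaled Gram matrix of the Bernstein basis. Their spectrum is classical [5], and we recall the calculation.

Each block represents, in the Bernstein basis, the operator
$$
f\mapsto\sum_xB_x\,\mathbb E[f(\vartheta)\mid x],
$$
where $\vartheta$ has the uniform prior. Consider a monomial of degree $j\le t$ in the first $d$ coordinates. The Dirichlet and multinomial moment formulas show that the operator multiplies it, modulo lower degrees, by
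$$
\mu_j=\prod_{i=1}^j\frac{t-j+i}{t+d+i}\le e^{-j^2/(2t)}.
$$
These are therefore the eigenvalues. Those of degree at most $k$ have total multiplicity $D_k=F\binom{k+d}d$ in $\Sigma$.

Let $E$ be the orthogonal projection onto their eigenspaces, and let $\sigma$ be the sum of the remaining eigenvalues. If $k=t$, then $\sigma=0$. Otherwise $k^2\ge4dt\Lambda$. Grouping degrees into intervals $(lk,(l+1)k]$ then gives
$$
\sigma\le D_k\sum_{l\ge1}(l+1)^de^{-l^2k^2/(2t)}\le2D_ke^{-d\Lambda}.
$$
In this case we also have $Ne^{-d\Lambda}\le Fs^{d/2}\le D_k$. So in both cases,
$$
N\sigma\le2D_k^2. \tag{8}
$$

**The hypotheses.** Put $Q=64D_k$ and $r=\min\{\kappa,\ c_0d/(k+d)\}$. Since $\binom{k+d}d\le(e(k+d)/d)^d$, a small absolute $c_0$ ensures $Q(4r)^d/F\le1/2$.

The set of $z$ with $\|v_z-Ev_z\|_2^2\le2\sigma$ has $\nu$-measure at least $1/2$. By (7), we can greedily choose $z_1,\dots,z_Q$ in this set whose images under $\Phi$ are pairwise at least $r$ apart.

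The Gram matrix of the vectors $v_{z_i}-Ev_{z_i}$ has trace at most $2Q\sigma$. Hence at most $Q/4$ of its eigenvalues exceed $8\sigma$. Let $U\subseteq\mathbb R^Q$ be the space of vectors $w$ that are orthogonal to the corresponding eigenvectors and satisfy
$$
\sum_iw_i=0,\qquad \sum_iw_iEv_{z_i}=0.
$$
Then $\dim U\ge Q/2$, and $\|\sum_iw_iv_{z_i}\|_2^2\le8\sigma\|w\|_2^2$ on $U$.

Vaaler's theorem [16] states that $U\cap[-1,1]^Q$ has volume at least $2^{\dim U}$. A Euclidean ball of radius $\sqrt Q/6$ in $U$ has volume at most one. The section therefore contains at least $2^{Q/2}$ points at pairwise Euclidean distance at least $\sqrt Q/6$. Their pairwise $\ell_1$ distances are at least $Q/72$. For each such $w$, and for $w=0$, define the probability measure
$$
G_w=\frac\nu2+\frac1{2Q}\sum_i(1+w_i)\delta_{z_i}.
$$
Testing with values $\pm r/2$ at the points $\Phi(z_i)$ shows that distinct points of the packing give measures whose images under $\Phi$ are at least $r/288$ apart in $W$.

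**Fano's inequality.** Since $P_{G_0}\ge P_\nu/2$, (8) gives
$$
N\,\mathrm{KL}(P_{G_w}\|P_{G_0})\le N\chi^2(P_{G_w}\|P_{G_0})\le\frac N{2Q^2}\Big\|\sum_iw_iv_{z_i}\Big\|_2^2\le\frac{4N\sigma}Q\le\frac Q{512}.
$$
There are at least $2^{Q/2}$ hypotheses, and $Q\ge128$. By Fano's inequality, every test has average error probability at least $1/2$. Hence $R^*(\mathcal K)\ge cr$. ∎

### F.2 Proof of Proposition 2

We first show that, for every law $\mu$ on $\mathcal K$ with empirical law $\mu_N$,
$$
R^*(\mathcal K)\ge\tfrac14\,\mathbb E\,W(\mu_N,\mu). \tag{9}
$$
Let $G$ be the empirical law of $2N$ independent points from $\mu$. The $N$ individuals leave at least $N$ of these points unused. Resample the first $N$ unused points to obtain $G'$. Given the data, $G$ and $G'$ have the same law. Every estimator therefore has Bayes risk at least
$$
\tfrac12\,\mathbb EW(G,G')=\tfrac14\,\mathbb EW(\mu_N,\mu_N'),
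$$
where $\mu_N'$ is an independent copy of $\mu_N$. Jensen's inequality gives (9).

For $d\ge3$, let $\mu$ be the image of $\nu$ under $\Phi$, and put $r=\min\{\kappa,n^{-1/d}/8\}$. By (7), the open balls of radius $r$ around the $N$ sample points cover at most half of $\mu$. Thus $W(\mu_N,\mu)\ge r/2$.

For $d\le2$, let $\mu^j$ be the image under $\Phi(j,\cdot)$ of the uniform law on the cube $\{\vartheta\in\Delta^d:\vartheta_1,\dots,\vartheta_d\le1/2\}$. Put $\mu=F^{-1}\sum_j\mu^j$. The empirical law of $m$ points from $\mu^j$ has expected distance at least $ce_d(m)$ from $\mu^j$. For $d=1$ this follows by testing with a linear function. For $d=2$ it is the Ajtai–Komlós–Tusnády theorem [1].

Let $N_j$ count the sample points with label $j$. For each label, choose an optimal test function with $\mu^j$-mean zero. These functions are bounded by one, and $\kappa\ge1/3$, so together they form a 6-Lipschitz function. Hence
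$$
\mathbb EW(\mu_N,\mu)\ge\frac cN\sum_j\mathbb E[N_je_d(N_j)].
$$
The Paley–Zygmund inequality gives $\Pr(N_j\ge n/2)\ge1/8$. Since $me_d(m)$ is increasing and concave and vanishes at zero, the right side is at least $ce_d(n)$. Now apply (9). ∎

## References

[1] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

[2] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[3] S. G. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31, 2021.

[4] E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Annales de l'IHP, Probabilités et Statistiques*, 50, 2014.

[5] M.-M. Derriennic. On multivariate approximation by Bernstein-type polynomials. *Journal of Approximation Theory*, 45, 1985.

[6] C. Durot and D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. Preprint, 2024.

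[7] Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. In *SODA*, 2021.

[8] L. Kania, L. Wasserman and S. Balakrishnan. Testing random effects for binomial data. arXiv:2504.13977, 2025.

[9] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55, 1986.

[10] J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.

[11] J. Li, Y. Rabani, L. J. Schulman and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. In *STOC*, 2015.

[12] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11, 1983.

[13] F. M. Lord. Estimating true-score distributions in psychological testing (an empirical Bayes estimation problem). *Psychometrika*, 34, 1969.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

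[15] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

[16] J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics*, 83, 1979.

[17] S. van de Geer. Rates of convergence for the maximum likelihood estimator in mixture models. *Journal of Nonparametric Statistics*, 6, 1996.

[18] R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.
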